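\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\goods}{\mathcal{G}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\exampleend}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Best of Both Worlds for Cancelable Valuations:\\ Envy-Free Ex Ante, Envy-Free up to Five Goods Ex Post}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among equally entitled agents with additive valuations, indivisible goods can always be divided by a lottery that is ex-ante \emph{envy-free} ($\EF$) and ex-post \emph{envy-free up to one good} ($\EF1$). Hoefer, Schmalhofer and Varricchio asked how far this extends beyond additivity. In particular, they asked whether the standard eating lottery stays ex-ante $\EF$ for \emph{cancelable} valuations, a class that contains the budget-additive, unit-demand and product valuations.

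Our main result is that, for any number of equally entitled agents with cancelable valuations, there is a lottery over complete allocations that is exactly ex-ante $\EF$ and ex-post envy-free up to five goods. Even for budget-additive valuations, the best earlier bound we know of under exact ex-ante envy-freeness is $O(\sqrt n)$ goods for $n$ agents. The result also holds when expected value is replaced by any continuous risk preference that respects stochastic dominance. It is an existence result; for expected utility and fixed $n$ it gives a polynomial-time algorithm.

We also answer the question about the eating lottery in the negative, with three agents and four goods. Whether some other lottery achieves one good in place of five remains open.
\end{abstract}

\section{Introduction}

A set $\goods$ of $m$ indivisible goods is to be partitioned among a set $\agents$ of $n$ agents, where agent $i$ has a valuation $v_i:2^\goods\to\mathbb R_{\ge0}$. Ideally the partition $(A_1,\dots,A_n)$ is \emph{envy-free} ($\EF$), so that $v_i(A_i)\ge v_i(A_j)$ for all $i$ and $j$. One good and two agents show that this can be impossible. We may then ask for a lottery that is envy-free in expectation. Alternatively, we may ask for an allocation that is \emph{envy-free up to $k$ goods} ($\EF k$), in which any envy vanishes when at most $k$ goods are deleted from the envied bundle. Allocations with $k=1$ exist for all monotone valuations~\cite{lipton,budish11}.

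A \emph{Best of Both Worlds} (BoBW) result provides both guarantees with a single lottery. For additive valuations, Aziz, Freeman, Shah and Vaish~\cite{afsv} showed that ex-ante $\EF$ is compatible with ex-post $\EF1$. Their construction lets the agents eat the goods simultaneously~\cite{bm} and then rounds the resulting fractional allocation. Additivity is essential to the ex-ante part of the argument, because it makes the expected value of a bundle depend only on the probabilities of the single goods. This fails as soon as an agent has a budget. It also fails if her values add up but she is not neutral towards risk. In both cases it matters which goods arrive \emph{together}.

Hoefer, Schmalhofer and Varricchio~\cite{hsv} studied which non-additive valuations admit such results. They settled the multi-demand case and singled out \emph{cancelable} valuations, for which adding the same good to two bundles never reverses their order. For this class they showed that the eating lottery is ex-post $\EF1$. They left open whether it is ex-ante $\EF$.

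\subsection{Our Contribution}

We consider equally entitled agents with cancelable valuations, and we require every good to be allocated. Our main result (Theorem~\ref{thm:main}) is that there is always a lottery that is
\begin{center}
exactly ex-ante $\EF$ and ex-post $\EF5$.
\end{center}
The constant does not depend on the number of agents or goods. To our knowledge, no constant was known even for budget-additive valuations. The theorem also lets each agent evaluate the random value of a bundle by her own continuous functional, as long as it respects stochastic dominance. In particular, it covers additive agents who are risk-averse or risk-seeking. For expected utility and fixed $n$, a suitable lottery can be computed in polynomial time (Corollary~\ref{cor:compute}).

A new lottery is needed. We give an instance with one budget-additive and two additive agents in which \emph{no} ex-post $\EF1$ lottery with the marginals of the eating procedure is ex-ante $\EF$ (Theorem~\ref{thm:eating}). This answers the question of~\cite{hsv} about that procedure.

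Our lottery consists of two independent parts. The first gives each agent at most four goods, one of which she likes at least as much as every good that is left. We call this a \emph{cushion}. The second part divides the remaining goods by randomly rounding an envy-free cake division. The rounding may cost an agent one good, and her cushion makes up for it.

The difficulty lies in the cushion. One round of eating gives everybody a suitable good, but it leaves a random set of partly eaten goods behind. This set is correlated with what the agents received, so handing it out can create ex-ante envy. We therefore run two rounds on disjoint sets of goods. Each agent keeps her own good from one round. From the other round she receives a small bundle whose distribution is \emph{exactly the same for all agents}. These anonymous bundles absorb all the leftovers.

We do not reach ex-post $\EF1$, and we do not give a polynomial-time algorithm for unbounded $n$.

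\subsection{Related Work}

For additive valuations, the result of~\cite{afsv} has been extended to entitlements, with a necessarily weaker ex-post guarantee~\cite{agm,hsv}, and to mixtures of goods and chores~\cite{mixed}. Beyond additivity, ex-ante $\EF$ and ex-post $\EF1$ are known to be compatible for special classes such as matroid rank~\cite{bef} and multi-demand valuations~\cite{hsv}.

For broad classes, the closest results relax the ex-ante guarantee. Feldman, Mauras, Narayan and Ponitka~\cite{fmnp} obtain ex-ante $\frac12$-$\EF$ with ex-post $\EF1$ and $\frac12$-$\mathsf{EFX}$ for subadditive valuations. Kavitha et al.~\cite{kavitha} obtain ex-ante $\frac12$-$\EF$ with ex-post $\mathsf{EFX}$ for monotone valuations, leaving some goods unallocated. These guarantees are stronger than ours ex post and weaker ex ante. Panchapakesan and Vaish~\cite{pv} derive exact ex-ante guarantees from allocations that can be made envy-free by subsidies. They also show that this route cannot give $\EF1$ for all submodular valuations.

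Exact ex-ante envy-freeness can always be obtained by assigning the parts of a fixed partition uniformly at random. For additive valuations, Manurangsi and Suksompong~\cite{ms} give a partition for which every assignment is envy-free up to $O(\sqrt n)$ goods. This carries over to non-decreasing functions of additive valuations, and it is the earlier bound mentioned in the abstract. By the discrepancy lower bound of Manurangsi and Meka~\cite{mm}, this method cannot improve on $\Omega(\sqrt n)$.

Cancelable valuations were introduced by Berger, Cohen, Feldman and Fiat~\cite{bcff}. Random assignment beyond expected utility is studied in~\cite{bbr}. The second part of our lottery combines two classical tools, connected envy-free cake cutting~\cite{stromquist,woodall,su} and systematic sampling~\cite{madow}. Bil\`o et al.~\cite{bilo} apply cake-cutting arguments to goods on a line, and Cookson et al.~\cite{cookson} use lotteries to make arbitrary set functions continuous for a topological argument.

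\section{Preliminaries}

An instance is a triple $(\agents,\goods,\{v_i\}_{i\in\agents})$ with $\agents=\{1,\dots,n\}$. Valuations are monotone and satisfy $v_i(\emptyset)=0$. We write $v_i(g)$ for $v_i(\{g\})$. Agent $i$ \emph{ranks} the goods by $v_i(g)$, with ties resolved by a fixed order of $\goods$. Entitlements are equal, except in the remark at the end of Section~\ref{sec:limits}.

\paragraph{Classes of Valuations.}
A valuation $v$ is \emph{cancelable} if $v(S\cup\{g\})>v(S'\cup\{g\})$ implies $v(S)>v(S')$ for all $S,S'\subseteq\goods$ and $g\notin S\cup S'$. Examples are unit-demand valuations, strictly increasing functions of additive valuations, and \emph{budget-additive} valuations $v(S)=\min\{\beta,\sum_{g\in S}v(g)\}$. Applying the contrapositive of the definition to the goods of a set $C$, one at a time, gives
\begin{equation}\label{eq:cancel}
v(S)\ge v(S')\ \text{ and }\ C\cap(S\cup S')=\emptyset
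\quad\Longrightarrow\quad v(S\cup C)\ge v(S'\cup C).
\end{equation}
We use cancelability only in this form.

\subsection{Fairness Notions}

An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of all of $\goods$, with empty bundles allowed. It is $\EF k$ if for all $i,j$ there is a set $Q\subseteq A_j$ with $|Q|\le k$ and $v_i(A_i)\ge v_i(A_j\setminus Q)$. A \emph{lottery} is a random allocation. It is \emph{ex-post $\EF k$} if every allocation in its support is $\EF k$. It is \emph{ex-ante $\EF$} if $\E[v_i(A_i)]\ge\E[v_i(A_j)]$ for all $i,j$.

A real random variable $Y$ \emph{stochastically dominates} $Y'$ if $\Prob(Y\ge t)\ge\Prob(Y'\ge t)$ for all $t$.

\begin{definition}[Risk preferences]
A \emph{risk preference} of agent $i$ is a continuous real function $\rho_i$ on the probability distributions over the finite range of $v_i$, such that $\rho_i(Y)\ge\rho_i(Y')$ whenever $Y$ stochastically dominates $Y'$. Here $\rho_i(Y)$ is the value of $\rho_i$ at the distribution of $Y$. A lottery is \emph{ex-ante $\EF$ with respect to $\rho_1,\dots,\rho_n$} if $\rho_i(v_i(A_i))\ge\rho_i(v_i(A_j))$ for all $i,j$.
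\end{definition}

Ordinary ex-ante $\EF$ is the case $\rho_i(Y)=\E[Y]$. \emph{Expected utility} is the case $\rho_i(Y)=\E[f_i(Y)]$ for a non-decreasing function $f_i$.

\subsection{Eating}

In the \emph{eating procedure}~\cite{bm}, every good is a divisible object of size one. Each agent consumes, at unit speed, her highest-ranked good that is not yet finished. The \emph{eating lottery} of~\cite{afsv,hsv} runs this procedure until no good is left, and uses the amounts eaten as marginal probabilities.

A \emph{round} on a set $H\subseteq\goods$ with $|H|\ge n$ runs the procedure on $H$ for one unit of time. Let $x_{ig}$ be the amount of $g$ that $i$ eats in the round. A good is \emph{touched} if somebody eats a positive amount of it. The following facts are standard.

\begin{lemma}\label{lem:round}
Let $T$ be the set of goods touched by a round on $H$. Then $n\le|T|\le2n-1$, and there is a random injection $\sigma:\agents\to T$ with the following properties for all $i,j\in\agents$.
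\begin{enumerate}[label=(\alph*)]
\item In every outcome, $v_i(\sigma(i))\ge v_i(g)$ for all $g\in H\setminus T$.
\item Let $\varphi:T\to\mathbb R$ satisfy $\varphi(g)\ge\varphi(g')$ whenever $v_i(g)\ge v_i(g')$. Then $\E[\varphi(\sigma(i))]\ge\E[\varphi(\sigma(j))]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The total amount eaten is $n$, so $|T|\ge n$. If $n$ goods are finished, then $|T|=n$. Otherwise at most $n-1$ goods are finished. An agent leaves a good only when it is finished, so at most $n$ touched goods are unfinished. Hence $|T|\le2n-1$.

The matrix $(x_{ig})$ has row sums $1$ and column sums at most $1$. By the Birkhoff--von Neumann theorem in its rectangular form (see~\cite{bckm}), there is a random injection $\sigma$ with $\Prob(\sigma(i)=g)=x_{ig}$. The goods of $H\setminus T$ are available throughout the round, which gives (a).

For (b), fix $t$ and let $W=\{g\in H:v_i(g)\ge t\}$. Let $\tau$ be the amount of $W$ that $i$ eats. If $\tau<1$, then $W$ is finished at time $\tau$. So whether or not $\tau<1$, agent $j$ eats at most $\tau$ of $W$. This proves (b) for the indicator function of $W$. Every admissible $\varphi$ is a constant plus a non-negative combination of such indicators.
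\end{proof}

\subsection{Connected Cake Cutting}

For $r>0$, let $\Delta$ be the set of \emph{cut vectors} $y$ with $0=y_0\le y_1\le\dots\le y_n=r$. Piece $j$ of $y$ is the interval $[y_{j-1},y_j)$. We use the following theorem of Stromquist~\cite{stromquist} and Woodall~\cite{woodall}; see also Su~\cite{su}.

\begin{theorem}\label{thm:cake}
For $i,j\in\{1,\dots,n\}$, let $V_{ij}:\Delta\to\mathbb R$ be continuous. Suppose that, for all $i$ and $y$, every $j$ that maximizes $V_{ij}(y)$ satisfies $y_{j-1}<y_j$. Then there are $y\in\Delta$ and a permutation $\pi$ such that $V_{i\pi(i)}(y)\ge V_{ij}(y)$ for all $i,j$.
\end{theorem}

\section{Ex-ante $\EF$ and Ex-post $\EF5$ for Cancelable Valuations}

This section proves our main result.

\begin{theorem}\label{thm:main}
For equal entitlements, cancelable valuations and arbitrary risk preferences $\rho_1,\dots,\rho_n$, there is a lottery that is ex-ante $\EF$ with respect to $\rho_1,\dots,\rho_n$ and ex-post $\EF5$. In particular, there is a lottery that is ex-ante $\EF$ and ex-post $\EF5$.
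\end{theorem}

We first construct the cushion, then divide the remaining goods, and finally combine the two parts.

\subsection{A Cushion of Four Goods}

\begin{definition}[Cushion]
A \emph{cushion of size $s$} consists of a fixed set $T\subseteq\goods$ and a random partition $(F_1,\dots,F_n)$ of $T$ such that, for all $i,j\in\agents$:
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item in every outcome, $|F_i|\le s$;
\item in every outcome, $F_i$ contains a good $g^*$ with $v_i(g^*)\ge v_i(g)$ for all $g\in\goods\setminus T$;
\item for every $S\subseteq\goods\setminus T$, the variable $v_i(F_i\cup S)$ stochastically dominates $v_i(F_j\cup S)$.
\end{enumerate}
\end{definition}

It is essential that $T$ is not random and that all of $T$ is handed out. This allows us to divide $\goods\setminus T$ independently of the cushion.

\begin{proposition}\label{prop:cushion}
For cancelable valuations and $m\ge4n$, there is a cushion of size $4$ that depends only on the agents' rankings of single goods.
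\end{proposition}

For $n\ge4$ we use Algorithm~\ref{alg:cushion}. It runs two rounds of eating and seats the agents at two tables at random. An agent at table $b$ keeps her good from round $3-b$. From round $b$ she receives a parcel of leftovers, together with the good of a \emph{donor} at her own table.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{The rankings of $n\ge4$ agents over $m\ge4n$ goods}
\KwOut{A set $T$ and a random partition $(F_1,\dots,F_n)$ of $T$}
$T_1\gets$ the goods touched by a round on $\goods$\;
$T_2\gets$ the goods touched by a round on $\goods\setminus T_1$\;
Draw the injections $\sigma_1:\agents\to T_1$ and $\sigma_2:\agents\to T_2$ of Lemma~\ref{lem:round}\;
$d_1\gets\lfloor n/2\rfloor$ and $d_2\gets\lceil n/2\rceil$\;
\For{$b\in\{1,2\}$}{
Split $T_b\setminus\sigma_b(\agents)$ into parcels $Z_{b,1},\dots,Z_{b,d_b}$ of at most two goods each, by a fixed rule that depends only on this set\;}
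Assign the agents uniformly at random to the $n$ seats $(b,k)$ with $b\in\{1,2\}$ and $1\le k\le d_b$\;
Toss one coin that shows heads with probability $1/n$\;
\ForEach{agent $i$, with seat $(b,k)$}{
\lIf{heads}{$h(i)\gets i$}
\lElse{$h(i)\gets$ the agent in seat $(b,k+1)$, where $(b,d_b+1)$ means $(b,1)$}
$F_i\gets\{\sigma_{3-b}(i)\}\cup\{\sigma_b(h(i))\}\cup Z_{b,k}$\;}
\KwRet{$T=T_1\cup T_2$ and $(F_1,\dots,F_n)$}
\caption{\textsc{TwoTables} (all random draws are independent)}\label{alg:cushion}
\end{algorithm}

\begin{example}[\textsc{TwoTables} at work]
Let $n=4$, and let the ranking of agent $i$ begin with $p,\ q_i,\ p',\ q_i'$. Then $T_1=\{p,q_1,\dots,q_4\}$ and $T_2=\{p',q_1',\dots,q_4'\}$. In the first round, a uniformly random agent $w$ wins $p$, every other agent $i$ gets $q_i$, and $q_w$ is left over. Thus the leftover reveals the whole outcome of the round. The second round is analogous.

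Suppose that agent $1$ wins $p$ and agent $3$ wins $p'$, and that each leftover is placed in the first parcel of its round. Suppose further that the tables are $(1,2)$ and $(3,4)$ and that the coin shows tails. The result is
\[
F_1=\{q_1',q_2,q_1\},\qquad F_2=\{q_2',p\},\qquad F_3=\{q_3,q_4',q_3'\},\qquad F_4=\{q_4,p'\}.
\]
In each bundle, the good listed first is the one that its owner kept.\exampleend
\end{example}

The bias of the coin is chosen so that the seat and the donor together carry no information about who sits in the seat.

\begin{lemma}\label{lem:anonymous}
For all agents $i,\ell$ and every seat $(b,k)$, the probability that $i$ sits in $(b,k)$ and has donor $h(i)=\ell$ is $1/n^2$.
\end{lemma}
\begin{proof}
Agent $i$ sits in $(b,k)$ with probability $1/n$. Condition on this event. Since $n\ge4$, we have $d_b\ge2$, so the next seat at the table is occupied by a uniformly random agent other than $i$. Therefore $h(i)=i$ has probability $1/n$. For each $\ell\ne i$, the event $h(i)=\ell$ has probability $(1-1/n)/(n-1)=1/n$.
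\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cushion}]
First let $n\le3$. For $i=1,\dots,n$ in turn, set aside the $n$ goods $g_{i,1},\dots,g_{i,n}$ that agent $i$ ranks highest among those not yet set aside. Let $T$ consist of these $n^2\le m$ goods. Assign the $n$ bundles $\{g_{1,k},\dots,g_{n,k}\}$ uniformly at random. Each bundle has $n$ goods and contains a good that witnesses (C2) for each agent. All $F_i$ have the same distribution, which gives (C3).

Now let $n\ge4$ and run \textsc{TwoTables}.

\smallskip\noindent\textit{The output is a partition of $T$.}
The second round is well defined because $|\goods\setminus T_1|\ge4n-(2n-1)\ge n$. The sets $T_1$ and $T_2$ are deterministic and disjoint. The parcels exist because
\[
|T_b\setminus\sigma_b(\agents)|\le n-1\le2d_b,
\]
and each parcel goes to exactly one agent. If agent $\ell$ does not sit at table $b$, she keeps $\sigma_b(\ell)$. If she does sit there, then $\sigma_b(\ell)$ goes to exactly one agent at that table, because $h$ permutes the agents of each table. So every good of $T$ is assigned exactly once.

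\smallskip\noindent\textit{Conditions (C1) and (C2).}
Each bundle has at most $1+1+2$ goods. Agent $i$ receives $\sigma_1(i)$ or $\sigma_2(i)$. The goods of $\goods\setminus T$ are available but untouched in both rounds, so (C2) follows from Lemma~\ref{lem:round}(a).

\smallskip\noindent\textit{Condition (C3).}
Fix an agent $i$, a set $S\subseteq\goods\setminus T$ and a threshold $t$. For $F\subseteq T$, let $\psi(F)=1$ if $v_i(F\cup S)\ge t$, and $\psi(F)=0$ otherwise. Put
\[
C_{b,k,\ell}=\{\sigma_b(\ell)\}\cup Z_{b,k}.
\]
This is a subset of $T_b$ that is determined by $\sigma_b$. The seating and the coin are independent of $(\sigma_1,\sigma_2)$. Hence Lemma~\ref{lem:anonymous} gives, for every agent $j$ (including $j=i$),
\begin{equation}\label{eq:law}
\E[\psi(F_j)]=\frac1{n^2}\sum_{b=1}^2\ \sum_{k=1}^{d_b}\ \sum_{\ell\in\agents}
\E\Big[\psi\big(\{\sigma_{3-b}(j)\}\cup C_{b,k,\ell}\big)\Big].
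\end{equation}
Consider one summand and condition on $\sigma_b$. This fixes $C=C_{b,k,\ell}$. By independence, it does not change the distribution of $\sigma_{3-b}$. The set $C\cup S$ is disjoint from $T_{3-b}$. By~\eqref{eq:cancel}, the function $\varphi(g)=\psi(\{g\}\cup C)$ on $T_{3-b}$ therefore satisfies $\varphi(g)\ge\varphi(g')$ whenever $v_i(g)\ge v_i(g')$. Lemma~\ref{lem:round}(b) yields
\[
\E[\varphi(\sigma_{3-b}(i))]\ge\E[\varphi(\sigma_{3-b}(j))].
\]
Averaging over $\sigma_b$ shows that every summand of~\eqref{eq:law} is maximized by $j=i$. Thus $\E[\psi(F_i)]\ge\E[\psi(F_j)]$, which is (C3).
\end{proof}

\subsection{Dividing the Remaining Goods}

Place the goods of a set $R\subseteq\goods$ on a line and name them $1,\dots,r$. An \emph{evaluation} for agent $i$ is a continuous real function $U_i$ of the distribution of a random subset of $R$, with the following property:
\begin{equation}\label{eq:eval}
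U_i(S)\ge U_i(S')\quad\text{whenever $S,S'$ are jointly distributed and $v_i(S)\ge v_i(S')$ in every outcome.}
\end{equation}

\begin{lemma}\label{lem:line}
For any evaluations $U_1,\dots,U_n$, there is a random partition $(B_1,\dots,B_n)$ of $R$ into possibly empty intervals such that, for all $i,j\in\agents$:
\begin{enumerate}[label=(\alph*)]
\item $U_i(B_i)\ge U_i(B_j)$;
\item in every outcome, there are $P,Q\subseteq R$ with $|P|\le1$, $|Q|\le1$ and $v_i(B_i\cup P)\ge v_i(B_j\setminus Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $r=0$ is trivial, so let $r\ge1$.

\smallskip\noindent\textit{Rounding a cut vector.}
Let $\theta$ be uniform on $[0,1)$. For $y\in\Delta$, define
\[
I_j(y,\theta)=\{g\in R:\ y_{j-1}\le g-1+\theta<y_j\}.
\]
These sets partition $R$ into intervals. Suppose two cut vectors differ by at most $\eta$ in each coordinate. They give the same partition unless one of the points $g-1+\theta$ lies between two corresponding cuts, which has probability at most $n\eta$. So the distribution of $I_j(y,\theta)$ is continuous in $y$.

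Next, let $0\le\theta'<\theta''<1$. A good $g\in I_j(y,\theta'')\setminus I_j(y,\theta')$ satisfies $g-1+\theta'<y_{j-1}\le g-1+\theta''$, so $g=\lceil y_{j-1}\rceil$. A good $g\in I_j(y,\theta')\setminus I_j(y,\theta'')$ satisfies $g-1+\theta'<y_j\le g-1+\theta''$, so $g=\lceil y_j\rceil$. Hence
\begin{equation}\label{eq:slide}
|I_j(y,\theta')\setminus I_j(y,\theta'')|\le1\qquad\text{for all }\theta',\theta''\in[0,1).
\end{equation}

\smallskip\noindent\textit{Choosing the cuts.}
Let $\gamma>0$ be such that any two distinct values of any one $v_i$ differ by at least $\gamma$. For $0<\varepsilon<\gamma/r$, put
\[
V_{ij}(y)=U_i\big(I_j(y,\theta)\big)+\varepsilon\,\E\big[v_i(I_j(y,\theta))\big]+\varepsilon^2\,(y_j-y_{j-1}).
\]
These functions are continuous. A piece of length zero has value $U_i(\emptyset)$. By~\eqref{eq:eval}, every piece of positive length has a strictly larger value. So Theorem~\ref{thm:cake} provides $y$ and $\pi$. Setting $B_i(\theta)=I_{\pi(i)}(y,\theta)$, we obtain
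\begin{equation}\label{eq:approx}
U_i(B_i)\ge U_i(B_j)-\varepsilon\,v_i(R)-\varepsilon^2r\qquad\text{for all }i,j.
\end{equation}

\smallskip\noindent\textit{Every outcome satisfies (b).}
Fix $i$ and $j$. Suppose that $v_i(B_j(\theta'))>v_i(B_i(\theta'))$ for every $\theta'\in[0,1)$. Then~\eqref{eq:eval} gives
\[
V_{i\pi(j)}(y)-V_{i\pi(i)}(y)\ge\varepsilon\gamma-\varepsilon^2r>0,
\]
contrary to the choice of $y$ and $\pi$. So $v_i(B_i(\theta'))\ge v_i(B_j(\theta'))$ for some $\theta'$. For an arbitrary outcome $\theta$, let $P=B_i(\theta')\setminus B_i(\theta)$ and $Q=B_j(\theta)\setminus B_j(\theta')$. By~\eqref{eq:slide}, each of these sets has at most one good. By monotonicity,
\[
v_i(B_i(\theta)\cup P)\ \ge\ v_i(B_i(\theta'))\ \ge\ v_i(B_j(\theta'))\ \ge\ v_i(B_j(\theta)\setminus Q).
\]

\smallskip\noindent\textit{Removing the perturbation.}
The partitions into intervals that satisfy (b) for all $i,j$ form a finite set, which does not depend on $\varepsilon$. For every small $\varepsilon$ we have found a distribution on this set that satisfies~\eqref{eq:approx}. Let $\varepsilon\to0$ along a subsequence on which these distributions converge. The limit is supported on the same set, and it satisfies (a) because the $U_i$ are continuous.
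\end{proof}

On its own, Lemma~\ref{lem:line} does not bound the number of goods that must be removed.

\begin{example}[Why the cushion is needed]
Two agents have the same additive valuation and maximize expected value. The first good on the line is worth $2k$, and it is followed by $k$ goods worth $1$ each. The only cut that is envy-free in expectation is $y_1=3/4$. With probability $1/4$, one agent then receives nothing and the other receives everything. This outcome is not $\EF k$.\exampleend
\end{example}

\subsection{Combining the Two Lotteries}

\begin{proposition}\label{prop:combine}
Suppose that the valuations are cancelable and that there is a cushion of size $s$. Then, for any risk preferences $\rho_1,\dots,\rho_n$, there is a lottery that is ex-ante $\EF$ with respect to them and ex-post $\EF(s+1)$.
\end{proposition}
\begin{proof}
Let $T$ and $(F_1,\dots,F_n)$ form the cushion, and let $R=\goods\setminus T$. For a random set $S\subseteq R$, drawn independently of the cushion, define
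\[
U_i(S)=\rho_i\big(v_i(F_i\cup S)\big).
\]
The distribution of $v_i(F_i\cup S)$ is linear in that of $S$, so $U_i$ is continuous. If $v_i(S)\ge v_i(S')$ in every outcome, then~\eqref{eq:cancel} gives $v_i(F_i\cup S)\ge v_i(F_i\cup S')$ in every outcome. Hence $U_i$ satisfies~\eqref{eq:eval} and is an evaluation.

Draw $(B_1,\dots,B_n)$ as in Lemma~\ref{lem:line}, independently of the cushion, and set $A_i=F_i\cup B_i$. This allocates all the goods.

\smallskip\noindent\textit{The ex-ante guarantee.}
Fix $i$ and $j$. By independence, we may apply (C3) conditionally on each value of $B_j$. Averaging over these values shows that $v_i(F_i\cup B_j)$ stochastically dominates $v_i(F_j\cup B_j)$. Together with Lemma~\ref{lem:line}(a), this gives
\[
\rho_i(v_i(A_i))=U_i(B_i)\ \ge\ U_i(B_j)=\rho_i\big(v_i(F_i\cup B_j)\big)\ \ge\ \rho_i\big(v_i(F_j\cup B_j)\big)=\rho_i(v_i(A_j)).
\]

\smallskip\noindent\textit{The ex-post guarantee.}
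Fix an outcome and agents $i,j$, and take $P$ and $Q$ from Lemma~\ref{lem:line}(b). We claim that $v_i(A_i)\ge v_i(B_i\cup P)$. If $P\subseteq B_i$, this follows from monotonicity. Otherwise $P=\{g\}$ with $g\in R\setminus B_i$. By (C2), some $g^*\in F_i$ has $v_i(g^*)\ge v_i(g)$. By monotonicity and~\eqref{eq:cancel},
\[
v_i(A_i)\ge v_i(B_i\cup\{g^*\})\ge v_i(B_i\cup\{g\}),
\]
which proves the claim. Consequently,
\[
v_i(A_i)\ge v_i(B_j\setminus Q)=v_i\big(A_j\setminus(F_j\cup Q)\big).
\]
By (C1), the set $F_j\cup Q$ has at most $s+1$ goods.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m<4n$, add dummy goods and extend each valuation by ignoring them. The extended valuations are cancelable and have the same ranges as before. Apply Propositions~\ref{prop:cushion} and~\ref{prop:combine}, and then delete the dummy goods. The deletion changes no value, so both guarantees are preserved.
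\end{proof}

If a single round of eating leaves nothing behind, the bound improves.

\begin{corollary}\label{cor:two}
For equal entitlements and cancelable valuations, suppose that $m\ge n$ and that a round on $\goods$ touches exactly $n$ goods. Then Theorem~\ref{thm:main} holds with $\EF2$ in place of $\EF5$. This applies if the agents' top-ranked goods are pairwise distinct, or if all agents have the same set of $n$ top-ranked goods.
\end{corollary}
\begin{proof}
The injection $\sigma$ of Lemma~\ref{lem:round} is a bijection onto $T$. By that lemma and~\eqref{eq:cancel}, the bundles $F_i=\{\sigma(i)\}$ form a cushion of size $1$. Now apply Proposition~\ref{prop:combine}.
\end{proof}

\begin{corollary}\label{cor:compute}
In the setting of Theorem~\ref{thm:main}, let $n$ be fixed and let $\rho_i(Y)=\E[f_i(Y)]$. Given oracles for the rational values $v_i(S)$ and $f_i(v_i(S))$, a lottery with the stated guarantees can be computed in polynomial time.
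\end{corollary}
\begin{proof}
After adding dummy goods if necessary, compute the set $T$ of Proposition~\ref{prop:cushion}. It has at most $4n$ goods. At most $n^{4n}\cdot n!\cdot(m+1)^{n-1}$ allocations divide $\goods\setminus T$ into intervals. List them, and keep those that are $\EF5$, which can be tested by brute force. Ex-ante envy-freeness is a system of linear inequalities in their probabilities. The proof of Theorem~\ref{thm:main} shows that this system is feasible, so linear programming finds a solution.
\end{proof}

\section{Limits of the Eating Procedure}\label{sec:limits}

We now return to the question of~\cite{hsv}. Their lottery has the marginals of the eating procedure and is ex-post $\EF1$ for cancelable valuations. We show that these two properties together can rule out ex-ante envy-freeness.

\begin{theorem}\label{thm:eating}
There is an instance with four goods, one budget-additive agent and two additive agents in which no ex-post $\EF1$ lottery with the marginals of the eating procedure is ex-ante $\EF$.
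\end{theorem}
\begin{proof}
The values of the single goods are shown on the left of Table~\ref{tab:instance}. Agent $1$ has budget $13$, and agents $2$ and $3$ are additive.

\begin{table}[htb]
\centering
\caption{Values (left) and eating marginals (right) in the proof of Theorem~\ref{thm:eating}}\label{tab:instance}
\smallskip
\begin{tabular}{ccccc}
\toprule
 & $g_1$ & $g_2$ & $g_3$ & $g_4$\\\midrule
$v_1$ & 13 & 7 & 6 & 0\\
$v_2$ & 4 & 1 & 3 & 2\\
$v_3$ & 1 & 2 & 3 & 4\\\bottomrule
\end{tabular}
\qquad\qquad
\begin{tabular}{ccccc}
\toprule
 & $g_1$ & $g_2$ & $g_3$ & $g_4$\\\midrule
Agent 1 & $1/2$ & $5/6$ & $0$ & $0$\\
Agent 2 & $1/2$ & $1/12$ & $3/4$ & $0$\\
Agent 3 & $0$ & $1/12$ & $1/4$ & $1$\\\bottomrule
\end{tabular}
\end{table}

Agents $1$ and $2$ finish $g_1$ at time $1/2$, and then move to $g_2$ and $g_3$, respectively. Agent $3$ finishes $g_4$ at time $1$ and joins agent $2$. Good $g_3$ is finished at time $5/4$, after which all three agents share the last quarter of $g_2$. This gives the marginals in the table.

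Consider an ex-post $\EF1$ lottery with these marginals. Good $g_1$ goes to agent $1$ or to agent $2$, each with probability $1/2$.

\smallskip\noindent\textit{Agent 2 receives $g_1$.}
Then $v_1(A_2)=13$ and $A_1\subseteq\{g_2\}$. If $A_1$ were empty, some other agent would hold two of $g_1,g_2,g_3$, which violates $\EF1$ for agent $1$. Hence $A_1=\{g_2\}$ and $v_1(A_1)=7$.

\smallskip\noindent\textit{Agent 1 receives $g_1$.}
Then $v_1(A_1)=13$. If $g_3\notin A_2$, then $A_2\subseteq\{g_2\}$ and $\{g_3,g_4\}\subseteq A_3$, which violates $\EF1$ for agent $2$. Hence $A_2$ is $\{g_3\}$ or $\{g_2,g_3\}$.

\smallskip
Agent $2$ receives $g_2$ only in the second case. So $A_2=\{g_2,g_3\}$ has probability $1/12$, and $A_2=\{g_3\}$ has probability $5/12$. It follows that
\[
\E[v_1(A_2)]=\frac12\cdot13+\frac1{12}\cdot13+\frac5{12}\cdot6=\frac{121}{12}
\ >\ 10=\frac12\cdot7+\frac12\cdot13=\E[v_1(A_1)].\qedhere
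\]
\end{proof}

\paragraph{Remark: Different Entitlements.}
Theorem~\ref{thm:main} does not extend to weighted envy-freeness, as an example from~\cite{hsv} shows when it is run with $m$ goods. Agent $1$ has entitlement $2/3$ and values every non-empty bundle at $1$. Agent $2$ has entitlement $1/3$ and values a bundle by its size. Both valuations are cancelable. Ex-ante weighted envy-freeness for agent $1$ means $\Prob(A_1\ne\emptyset)\ge2\,\Prob(A_2\ne\emptyset)$. So agent $1$ receives all goods with probability at least $1/2$. In that outcome, the envy of agent $2$ persists until all $m$ goods are removed.

\section{Conclusions and Future Work}

For equally entitled agents with cancelable valuations, all goods can be allocated by a lottery that is exactly envy-free ex ante and envy-free up to five goods ex post. The same holds under any continuous risk preferences that respect stochastic dominance. The eating lottery, by contrast, can fail to be ex-ante envy-free as soon as one agent has a budget.

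The main open question is whether five can be lowered to one. Theorem~\ref{thm:eating} shows that such a lottery would need other marginals than those of the eating procedure. By Proposition~\ref{prop:combine}, any smaller cushion would improve our constant, although this route ends at two. A second question is whether a constant can be achieved in polynomial time for all $n$. The cushion can be sampled efficiently, so the obstacle is the cake-cutting step. Finally, for submodular valuations we do not know whether complete, ex-ante envy-free lotteries can be ex-post $\EF k$ for any absolute constant $k$.

\end{document}
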